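# Sharp Thresholds for Identifying the Mixing Type of a Network under Unknown Degree Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with two communities may be assortative, disassortative or of core-periphery type, and the right way to partition it depends on which holds. The choice is hard because degree heterogeneity can imitate a core. We determine when the type can be identified in the degree-corrected stochastic block model whose degree parameters are i.i.d. from an unknown bounded law. Four degree-correlation statistics have limits that do not involve this law and that generically determine the block parameters. At small signal-to-noise ratio, two models can be distinguished, uniformly in the degree law, exactly when these four statistics distinguish them. We obtain necessary and sufficient conditions for identifying the type when the ratio tends to zero and when it tends to infinity, and one rule that attains both. With $N$ nodes, average degree $d$, and a generic connectivity matrix whose entries differ by a relative amount $\varepsilon$, the threshold is $\varepsilon\asymp\min\{(Nd)^{-1/8},d^{-1/2}\}$. For $d\ll N^{1/3}$, the type can therefore be identified even when no node can be classified better than by guessing.

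## 1. Introduction

Much of network analysis starts by dividing the nodes into communities. The usual statistical setting is the stochastic block model (SBM) of Holland, Laskey and Leinhardt (1983), or its degree-corrected version (DCSBM) of Karrer and Newman (2011). We study undirected networks with $N$ nodes and two communities. The labels $c_i\in\{1,2\}$ are i.i.d. with law $\boldsymbol\pi$. The degree parameters $\theta_i$ are i.i.d. with an unknown law $F$ of mean one, independently of the labels. Given these, the edges are independent and

$$\mathbb P(A_{ij}=1\mid \mathbf c,\boldsymbol\theta)=\theta_i\theta_jP_{c_ic_j}.\tag{1}$$

The connectivity matrix $\mathbf P$ is *assortative* if $P_{11}$ and $P_{22}$ both exceed $P_{12}$, and *disassortative* if both are below it. It has *core-periphery* structure if $P_{12}$ lies strictly between them. Lin and Chen (2023) give an edge-count criterion for each type and raise the problem of choosing the type from the data. In their simulations from (1), their $\gamma$-$\tau$ rule leans toward core-periphery structure. Their penalized likelihood rule does better, but it has no guarantee.

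Earlier work related to this problem falls into three groups.

The first works through a partition of the nodes. Zhang, Martin and Newman (2015) argue that core-periphery structure has no detectability threshold in the plain SBM. Kojaku and Masuda (2018) show that a single core and periphery is never significant against the configuration model. Yanchenko, Sengupta and Mukherjee (2025) test for a core against a Chung–Lu null when the labels are recoverable.

The second tests whether communities exist. For equal expected degrees, see Mossel, Neeman and Sly (2015), and the companion impossibility result for reconstruction under degree correction by Gulikers, Lelarge and Massoulié (2018). The degree-corrected tests of Gao and Lafferty (2017) and Jin, Ke and Luo (2021) need a diverging signal-to-noise ratio (SNR). Cammarata and Ke (2022) reach vanishing SNR through the degree variance, which requires that there be no degree heterogeneity.

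The third estimates an SBM from subgraph counts (Bickel, Chen and Levina, 2011; Gunderson, Bravo-Hermsdorff and Orbanz, 2024). Castillo and Orbanz (2017) show that estimation slows down near the Erdős–Rényi model.

These results leave open how much signal is needed to identify the type when $F$ is unknown. We answer this question. The law $F$ can absorb any difference between the degree distributions of two models, but it cancels from suitably normalized correlations between the degrees of nearby nodes. Four such correlations recover $(\boldsymbol\pi,\mathbf P)$ whenever the two communities differ in expected degree and $\det\mathbf P\ne0$.

We then prove that no other statistic improves on their rate at small SNR. This requires comparing two models that may both be easy to distinguish from a model without communities. Such comparisons have been studied for low-degree tests (Rush et al., 2022; Skeja et al., 2026); our bound holds for all tests.

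Section 2 presents the statistics and the main theorems, and Section 3 works out examples. Section 4 gives the selection rule. Section 5 discusses limitations. The proofs are in Section 6 and Appendix A.

## 2. Proposed method and theory

Let $p=\sum_{c,c'}\pi_c\pi_{c'}P_{cc'}$ and $d=Np$. All parameters may depend on $N$, and we assume $1\le d=o(N)$. For $L\ge2$, let $\Theta_L$ be the set of $\vartheta=(\boldsymbol\pi,\mathbf P/p)$ with $\pi_1,\pi_2\ge1/L$ and $1/L\le P_{cc'}/p\le L$. Let $\mathcal F_L$ be the set of laws on $[0,L]$ with mean one. The law of the network is $\mathbb P_{\vartheta,F}$.

Constants $C$, and those implicit in $O$, $O_P$, $\lesssim$ and $\asymp$, depend only on $L$ and on any bounds assumed in the statement at hand.

### 2.1 Revisit the mixing types

Let $r_c=\sum_{c'}\pi_{c'}P_{cc'}/p$ be the relative degree of community $c$, numbered so that $r_1\ge r_2$. The label at the end of a random edge has law $\tilde\pi_c=\pi_cr_c$. Put $u_1=(\tilde\pi_2/\tilde\pi_1)^{1/2}$ and $u_2=-1/u_1$, so that $u$ has mean zero and variance one under $\tilde{\boldsymbol\pi}$.

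The symmetric matrix with entries $P_{cc'}/(pr_cr_{c'})-1$ annihilates $\tilde{\boldsymbol\pi}$, so it is a multiple of $uu^\top$. With $w_i=\theta_ir_{c_i}$, this gives

$$\theta_i\theta_jP_{c_ic_j}=p\,w_iw_j(1+\lambda u_{c_i}u_{c_j}),\qquad \lambda=1-\frac{P_{12}}{pr_1r_2}=\frac{\pi_1\pi_2\det\mathbf P}{p^2r_1r_2}.\tag{2}$$

Next let $y_c=1-1/r_c$. This has mean zero under $\tilde{\boldsymbol\pi}$, so $y_c=au_c$ for some $a\ge0$, and $a/L\le|y_c|\le La$. With $b=y_1+y_2$, the numbers $y_2\le0\le y_1$ are the roots of $y^2-by-a^2$. From (2),

$$\lambda-y_2=\frac{\pi_1(P_{11}-P_{12})}{pr_1r_2},\qquad \lambda-y_1=\frac{\pi_2(P_{22}-P_{12})}{pr_1r_2}.\tag{3}$$

The model is therefore assortative if $\lambda>y_1$, disassortative if $\lambda<y_2$, and of core-periphery type if $y_2<\lambda<y_1$. Define

$$\mu=\min_c|\lambda-y_c|,\qquad \beta=\sqrt d\,\lambda,\qquad M=\lambda a^2 .$$

We call $\mu$ the *margin*. The quantity $\beta^2$ is the SNR left after degree correction. In the notation of Lin and Chen (2023), $N\gamma_N^2\asymp da^2$ and $N\tau_N^2\asymp d(\lambda+a^2)^2$.

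Conversely, any $\tilde{\boldsymbol\pi}$ and any small $a,\lambda$ define a model through $\pi_c=\tilde\pi_c(1-y_c)$ and (2). When $a>0$ we may prescribe $b=a(u_1-1/u_1)$ in place of $\tilde{\boldsymbol\pi}$. If $a,\lambda\to0$ and $|b|\lesssim a$, these models eventually lie in a fixed $\Theta_L$.

### 2.2 Analysis of four degree correlations

For a forest $\mathsf H$, let $\hat t(\mathsf H)$ be the average of $\prod_{ij\in\mathsf H}A_{\iota(i)\iota(j)}$ over all injections $\iota$ of its vertices into the nodes. We use three kinds of trees:

- $\mathsf S_k$ is the star with $k$ edges.
- $\mathsf B_k$ is an edge with one leaf attached at one end and $k$ leaves at the other.
- $\mathsf J$ is the path with four edges.

Writing disjoint unions as products, set

$$\hat H_k=\frac{\hat t(\mathsf B_k\mathsf S_1)-\hat t(\mathsf S_2\mathsf S_{k+1})}{\hat t(\mathsf S_2\mathsf S_{k+1})}\quad(k=1,2,3),\qquad 
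\hat H_4=\frac{\hat t(\mathsf J\mathsf S_1^2)-2\hat t(\mathsf B_1\mathsf S_2\mathsf S_1)+\hat t(\mathsf S_2^3)}{\hat t(\mathsf S_2^3)}.$$

The statistic $\hat H_1$ is a renormalized version of the degree assortativity of Newman (2002). The next two use higher powers of the degree, and $\hat H_4$ measures correlation at distance two.

Note that $1-b=a^2+1/(r_1r_2)\asymp1$. Define

$$s=\frac b{1-b},\qquad q=\frac{a^2}{(1-b)^2},\qquad R_1=1,\qquad R_{k+1}=\frac{1+(1+s)R_k}{1+qR_k},$$

$$H_k=\lambda qR_k\quad(k=1,2,3),\qquad H_4=\lambda^2q(1+s).$$

The vector $H=H(\vartheta)$ does not involve $F$.

**Lemma 2.1.** *Uniformly over $\vartheta\in\Theta_L$ and $F\in\mathcal F_L$,*

$$\hat H_k-H_k=O_P\Big(\frac{1+|\beta|}{\sqrt{Nd}}\Big)\quad(k=1,2,3),\qquad \hat H_4-H_4=O_P\Big(\frac{1+\beta^2}{d\sqrt N}\Big).$$

This suggests the norm $\|h\|_N=\sqrt{Nd}\,(|h_1|+|h_2|+|h_3|+\sqrt d\,|h_4|)$. Let $\zeta=(b,a^2,\beta)$. For two models with the same $d$, define

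$$D(\vartheta,\vartheta')=\sqrt{Nd}\,\Big(|M-M'|+\min(|M|,|M'|)\,|\zeta-\zeta'|\Big).$$

**Lemma 2.2.** *We have*

$$q=\frac{R_2^2-R_2+1-R_3}{R_2(R_3-R_2)},\qquad s=R_2(1+q)-2,\qquad b=\frac s{1+s},\qquad a^2=\frac q{(1+s)^2}.\tag{4}$$

*Hence $H(\vartheta)$ determines $\vartheta$ when $M\neq0$. For $\vartheta,\vartheta'\in\Theta_L$ with $\beta,\beta'$ bounded, $\|H(\vartheta)-H(\vartheta')\|_N\asymp D(\vartheta,\vartheta')$.*

### 2.3 Identifiability results

The first theorem shows that, at small SNR, $D$ decides whether two models can be distinguished without knowing the degree law.

**Theorem 2.3 (Distinguishing two models).** *Let $\vartheta,\vartheta'\in\Theta_L$ have the same $d$.*

- *If $\beta,\beta'$ are bounded and $D(\vartheta,\vartheta')\to\infty$, choose whichever of $H(\vartheta)$ and $H(\vartheta')$ is nearer to $\hat H$ in $\|\cdot\|_N$. The error probabilities of this test tend to zero, uniformly over $\mathcal F_L$.*
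- *There are constants $C$ and $L'$ with the following property. If $|\beta|,|\beta'|\le1/C$ and $N$ is large, then some $F,F'\in\mathcal F_{L'}$ satisfy*
$$\mathrm{KL}(\mathbb P_{\vartheta,F}\,\|\,\mathbb P_{\vartheta',F'})\le C\big(D(\vartheta,\vartheta')^2+\beta^2+\beta'^2\big).$$

Now take a sequence $\vartheta=\vartheta_N$ in a fixed $\Theta_{L_0}$, with $\mu>0$. For $L\geq L_0$, consider testing

$$\{\mathbb P_{\vartheta,F}:F\in\mathcal F_L\}\quad\text{against}\quad\{\mathbb P_{\vartheta',F}:\vartheta'\in\Theta_L\text{ has another type},\ F\in\mathcal F_L\},$$

with the same $d$ on both sides. We call the type *identifiable* if, for every such $L$, there are tests whose worst-case error probabilities tend to zero.

After passing to subsequences, one of the three cases below holds. Define

$$\Lambda=Nd\,M^2g^2,\qquad g=\begin{cases}\mu,& |\lambda|\asymp a,\\ |\beta|,& a=o(|\lambda|),\\ \min\{1,\ \sqrt d\,|M|^{1/3}+|b|+a^2\},&|\lambda|=o(a).\end{cases}\tag{5}$$

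**Theorem 2.4 (Threshold for the mixing type).**

- *If $\beta\to0$, the type is identifiable if and only if $\Lambda\to\infty$. This condition remains sufficient whenever $\beta$ is bounded.*
- *If $|\beta|\to\infty$, the type is identifiable if and only if $N\mu^2\to\infty$.*

## 3. Exploration of the thresholds

First fix $\boldsymbol\pi$ and $\mathbf P/p$, with $r_1\ne r_2$ and $\det\mathbf P\neq0$. Lemma 2.1 gives $\hat H=H+O_P(N^{-1/2})$, and the inverse map in Lemma 2.2 is smooth. So $\vartheta$ can be estimated at rate $N^{-1/2}$ at every average degree $d\ge1$, without knowing $F$.

If instead $r_1\neq r_2$ and $\det\mathbf P=0$, then $\Lambda=0$. A fixed core-periphery matrix can thus be told apart from degree heterogeneity exactly when it is nonsingular.

Next let the signal shrink in a generic direction.

**Corollary 3.1.** *Fix $\boldsymbol\pi$ and a symmetric matrix $\mathbf G$ with $\boldsymbol\pi^\top\mathbf G\boldsymbol\pi=0$ and $\mathbf G\boldsymbol\pi\ne0$. Suppose that $G_{12}$ differs from $G_{11}$, from $G_{22}$ and from their average. Let $P_{cc'}=p(1+\varepsilon G_{cc'})$ with $\varepsilon\to0$, and put*

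$$\varepsilon_*=\min\{(Nd)^{-1/8},\ d^{-1/2}\}.$$

*The type is identifiable if $\varepsilon/\varepsilon_*\to\infty$, and it is not identifiable if $\varepsilon/\varepsilon_*\to0$.*

*Proof.* By (2) and (3), $a\asymp|\lambda|\asymp\mu\asymp\varepsilon$. Hence $\Lambda\asymp Nd\varepsilon^8$, $\beta^2\asymp d\varepsilon^2$ and $N\mu^2\gtrsim\beta^2$. Apply Theorem 2.4 along subsequences on which $\beta$ is bounded or diverges. ∎

On the SNR scale the threshold is $\min\{(d^3/N)^{1/4},1\}$, with an elbow at $d=N^{1/3}$. Even given all degree parameters and all other labels, the two possible laws of the edges at one node have divergence $O(d\varepsilon^2)$. Below the elbow, the type is therefore identifiable in a range where the network carries asymptotically no information on any single label.

The sign of $\hat H_1$ already reveals the sign of $\lambda$ when $\beta$ is bounded and $Nd\varepsilon^6\to\infty$. This excludes one type. The remaining choice, between core-periphery structure and one of the other two types, is what needs $Nd\varepsilon^8\to\infty$.

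Non-generic directions have other exponents. Take equal communities and $(P_{11},P_{12},P_{22})=p(1+2\varepsilon,1,1-2\varepsilon)$, which is the shape of the main core-periphery example of Lin and Chen (2023). Then $a\asymp\varepsilon$, $\lambda=-a^2$ and $b=-2a^2$. For bounded $d$ and $\varepsilon\to0$, the third case of (5) shows that the type is identifiable exactly when $\varepsilon N^{3/32}\to\infty$.

## 4. A framework for choosing the mixing type

The rule uses modularity to decide whether the signal is weak or strong. Take disjoint groups of nodes $V_0,\dots,V_4$, each of size $n=\lfloor N/5\rfloor$. For $\psi\in\{\pm1\}^{V_l}$, let $\mathrm{Mod}(\psi)$ be the covariance of $\psi_i$ and $\psi_j$, where $(i,j)$ is a uniformly chosen oriented edge inside $V_l$. This is a multiple of the modularity of Newman (2006). Let $\hat d$ be the average degree and set

$$\hat Q=\hat d^{1/2}\max_{\psi\in\{\pm1\}^{V_1}}|\mathrm{Mod}(\psi)|.$$

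**Lemma 4.1.** *There are constants $C_*,C_0,C_1$ and estimators $(\hat\lambda,\hat y_1,\hat y_2)$ such that, uniformly over $\Theta_L$ and $\mathcal F_L$:*

- *With probability tending to one, $\hat Q\le C_0$ implies $\hat d\lambda^2\le C_1$, and $\hat Q>C_0$ implies $|\beta|\ge C_*$.*
- *If $|\beta|\ge C_*$, then $(\hat\lambda,\hat y_1,\hat y_2)=(\lambda,y_1,y_2)+O_P(N^{-1/2})$.*

The estimators are constructed in Section 6.2. Given a critical value $z$, the rule has three steps.

1. If $\hat Q\le C_0$, retain all $\vartheta'\in\Theta_L$ with $\hat d\lambda'^2\le C_1$ and $\|\hat H-H(\vartheta')\|_N\le z$, using $\hat d$ in the norm.
2. If $\hat Q>C_0$, retain all $\vartheta'\in\Theta_L$ with $(\lambda',y_1',y_2')$ within $z/\sqrt N$ of $(\hat\lambda,\hat y_1,\hat y_2)$.
3. If some models are retained and all have the same type, announce that type. Otherwise abstain.

**Theorem 4.2.** *Let $z\to\infty$. The probability of announcing a wrong type tends to zero, uniformly over $\Theta_L$ and $\mathcal F_L$. The true type is announced with probability tending to one, uniformly over $\mathcal F_L$, in each of the following cases:*

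- *$\beta$ is bounded and $\Lambda/z^2\to\infty$;*
- *$|\beta|\to\infty$ and $N\mu^2/z^2\to\infty$.*

Letting $z$ grow slowly proves the sufficiency statements of Theorem 2.4.

## 5. Conclusion and discussion

We have found when the mixing type of a two-community network can be identified under an unknown degree law, at both vanishing and diverging SNR. For sparse networks this task is polynomially easier than finding the communities.

When $|\beta|$ stays of constant order, we prove only that $\Lambda\to\infty$ suffices. The constant at which the two regimes meet is not located. The theory also assumes bounded degree parameters, which excludes the Pareto laws simulated by Lin and Chen (2023). Independence of $\theta_i$ and $c_i$ is what makes $F$ cancel.

The strong-signal branch, as stated, uses exact modularity optimization, and we have not studied finite-sample behavior. Directed networks and more than two communities remain open.

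## 6. Proofs

We often use the following inequality. If $v,v'$ have norm at most $K$ and $m,m'$ are real, then

$$\Big|\,\|mv-m'v'\|-\min(|m|,|m'|)\,\|v-v'\|\,\Big|\le K|m-m'|.\tag{6}$$

For $|m'|\le|m|$ it follows from $mv-m'v'=m'(v-v')+(m-m')v$.

### 6.1 Proofs of Lemmas 2.1 and 2.2

Write $x_i=(w_i,u_{c_i})$ and $W(x,x')=ww'(1+\lambda uu')$. Let $t(\mathsf H)=\mathbb E\prod_{ij\in\mathsf H}W(x_i,x_j)$, which is multiplicative over components. Let $\Psi_k$ be the numerator of $\hat H_k$ with $t$ in place of $\hat t$. Viewing $W$ as an integral operator,

$$\Psi_4=\int\mathcal R^2,\qquad \mathcal R=t(\mathsf S_1)\,W^21-t(\mathsf S_2)\,W1.$$

This identity holds for any symmetric kernel on any probability space. For a rank-one kernel $ww'$, the density $t(\mathsf H)$ depends only on the degree sequence of $\mathsf H$. In that case $\Psi_1=\Psi_2=\Psi_3=0$, and direct substitution gives $\mathcal R\equiv0$.

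**Step I: the limits.** Let $\rho_k=\mathbb E[uw^{k+1}]/\mathbb E[w^{k+1}]$. The moments of $\theta$ cancel by independence. So $\rho_k$ is the mean of $u$ under the law proportional to $\tilde\pi_cr_c^k$, and $r^k\propto1+\rho_ku$.

Since $r\propto1-b+y$, we have $\rho_1=\sqrt q$. Also $u^2=1+\kappa u$, where $\kappa=u_1+u_2$ satisfies $\kappa\rho_1=s$. Expanding $(1+\rho_ku)(1+\rho_1u)$ now gives $\rho_k=\sqrt q\,R_k$.

We have $W1=w$, and therefore

$$t(\mathsf S_k)=\mathbb Ew^k,\qquad t(\mathsf B_k)=t(\mathsf S_2)\,t(\mathsf S_{k+1})(1+\lambda\rho_1\rho_k),\qquad \mathcal R=t(\mathsf S_2)\,\lambda\rho_1wu.$$

Finally $t(\mathsf S_1)=1$ and $\mathbb E[w^2u^2]=t(\mathsf S_2)(1+s)$. Replacing $\hat t$ by $t$ in $\hat H_k$ thus gives $H_k$.

**Step II: edge noise.** Let $\hat\Psi_k$ be the numerator of $\hat H_k$ computed from $A/p$. It is unbiased for $\Psi_k$. Given the $x_i$, write $A_e/p=W_e+Z_e$, where the $Z_e$ are independent and centered with variance $O(1/p)$. Expand

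$$\hat\Psi_k=\sum_S\alpha_S\prod_{e\in S}Z_e .$$

Only forests $S$ occur. If $S$ has $j\ge1$ edges and $v\ge j+1$ vertices, then $|\alpha_S|\lesssim N^{-v}$. By orthogonality, the terms with $j$ edges have total variance $O(1/(Nd^j))$.

For $k=4$ and $j=1$ we need a better bound. Discarding non-injective maps shows that $\alpha_e=\partial\Psi_4/\partial W_e+O(N^{-3})$, where $\Psi_4$ is evaluated on the matrix $(W(x_i,x_j))$ with the uniform measure on nodes. That matrix is entrywise within $O(|\lambda|)$ of a rank-one matrix, so $\|\mathcal R\|_\infty\lesssim|\lambda|$. Also $\|\partial\mathcal R/\partial W_e\|_{L^1}\lesssim N^{-2}$. Hence $|\alpha_e|\lesssim N^{-2}(|\lambda|+1/N)$, and these terms have variance $O((1+\beta^2)/(Nd^2))$.

**Step III: latent noise.** The term $\alpha_\emptyset$ is a U-statistic in the $x_i$. Its symmetrized kernel is a polynomial in $\lambda$ with bounded coefficients. Integrating the kernel against a product of copies of any law $\nu$ for $(w,u)$ gives $\Psi_k$ computed under $\nu$. By the rank-one case, this is divisible by $\lambda$ for $k\le3$ and by $\lambda^2$ for $k=4$.

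A symmetric function that integrates to zero against every such product is zero, by polarization. So the kernel itself is $O(|\lambda|)$ for $k\le3$ and $O(\lambda^2)$ for $k=4$. The variance of $\alpha_\emptyset$ is accordingly $O(\lambda^2/N)$ or $O(\lambda^4/N)$.

The same expansion shows that each denominator, computed from $A/p$, is within $O_P(N^{-1/2})$ of its mean, which is at least one. Since $|H_k|\lesssim|\lambda|$ for $k\le3$ and $H_4\lesssim\lambda^2$, Lemma 2.1 follows. ∎

**Proof of Lemma 2.2.** The $R_k$ are positive and bounded for $k\le3$, and

$$R_{k+1}-R_k=\frac{1+\kappa\rho_k-\rho_k^2}{1+qR_k}.$$

The numerator is the variance of $u$ under the law proportional to $\tilde\pi_cr_c^k$, so it is bounded below. Hence $R_2>1$ and $R_3-R_2\asymp1$. Solving the recursion for $q$ and $s$ gives (4). If $M\neq0$, then $R_k=H_k/H_1$ and $\lambda=H_1/q$, which determines $\vartheta$.

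Put $v=(R_2,R_3,\beta(1+s))$. The maps from $\zeta$ to $v$ and back are rational with denominators bounded below, so $|v-v'|\asymp|\zeta-\zeta'|$. Also $(H_2,H_3,\sqrt dH_4)=H_1v$. By (6),

$$\|H-H'\|_N\asymp\sqrt{Nd}\,\big(|H_1-H_1'|+\min(|H_1|,|H_1'|)\,|\zeta-\zeta'|\big).$$

Since $M=H_1(1-b)^2$, another use of (6) lets us replace $H_1$ by $M$. ∎

### 6.2 Proof of Lemma 4.1

We combine cut-norm concentration, as in Guédon and Vershynin (2016), with three-view moments, as in Anandkumar et al. (2014).

**Step I: modularity.** For $\phi,\psi\in[-1,1]^{V_l}$ define

$$\mathcal A(\phi,\psi)=\frac{\phi^\top A\psi}{n^2p},\qquad \omega_0(\psi)=\frac1n\sum_j\psi_jw_j,\qquad\omega_1(\psi)=\frac1n\sum_j\psi_jw_ju_{c_j}.$$

Apply Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors. With probability tending to one, for all $\phi$ and $\psi$,

$$\mathcal A(\phi,\psi)=\omega_0(\phi)\omega_0(\psi)+\lambda\,\omega_1(\phi)\omega_1(\psi)+O(d^{-1/2}).\tag{7}$$

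By Chebyshev's inequality, each of $\hat d/d-1$, $\mathcal A(1,1)-1$, $\omega_0(1)-1$ and $\omega_1(1)$ is $O_P(N^{-1/2})=o_P(d^{-1/2})$. So with probability tending to one,

$$\max_\psi\big|\sqrt d\,\mathrm{Mod}(\psi)-\beta\,\omega_1(\psi)^2\big|\le C,\qquad \max_\psi|\omega_1(\psi)|=\frac1n\sum_j w_j|u_{c_j}|\asymp1.$$

Choose $C_*\ge1$ so large that $|\beta|\ge C_*$ forces $|\omega_1(\psi)|\asymp1$ for every maximizer of $|\mathrm{Mod}|$. Since $|\beta|/C-C\le\hat Q\le C|\beta|+C$, we can then choose $C_0$ and $C_1$ to satisfy the first claim.

Assume from now on that $|\beta|\ge C_*$. For $l=1,2,3$, let $\psi_l$ be a maximizer on $V_l$ minus its degree-weighted mean, so that $\mathcal A(\psi_l,1)=0$. By (7), $|\omega_0(\psi_l)|\lesssim d^{-1/2}\le|\lambda|$. Also $v_l=\omega_1(\psi_l)$ satisfies $|v_l|\asymp1$.

**Step II: proportions and relative degrees.** For $i\in V_0$ let

$$k_{il}=\sum_{j\in V_l}A_{ij},\qquad X_{il}=\sum_{j\in V_l}A_{ij}\psi_{lj},\qquad Y_l(c)=\omega_0(\psi_l)+\lambda v_lu_c.$$

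For $m\in\{3,4\}$ and $S\subseteq\{1,2,3\}$, set

$$\hat E_m(S)=\frac{\sum_{i\in V_0}\prod_{l\in S}X_{il}\prod_{l\le m,\,l\notin S}k_{il}}{\sum_{i\in V_0}\prod_{l\le m}k_{il}}.$$

Condition on the latent variables of $V_1,\dots,V_4$ and on the edges inside each of these groups. The summands are then i.i.d. Given also $x_i$, their factors are independent, with

$$\mathbb EX_{il}=np\,w_iY_l(c_i),\quad \mathbb Ek_{il}=np\,w_i\big(1+O_P(N^{-1/2})\big),\quad \mathbb EX_{il}^2\lesssim d^2\lambda^2,\quad\mathbb Ek_{il}^2\lesssim d^2.$$

Let $E_m$ be expectation when $c$ has law proportional to $\pi_cr_c^m$. The moments of $\theta$ cancel again, so

$$\hat E_m(S)=E_m\prod_{l\in S}Y_l+O_P\big(|\lambda|^{|S|}N^{-1/2}\big).$$

Let $\hat C_m$ denote the central moments formed from the $\hat E_m(S)$. Let $\sigma_m^2\asymp1$ and $\kappa_m$ be the variance and skewness of $u$ under $E_m$. Then

$$\hat C_m(l,l')=\lambda^2\big(v_lv_{l'}\sigma_m^2+O_P(N^{-1/2})\big),\qquad 
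\frac{\hat C_m(1,2,3)}{\{\hat C_m(1,2)\hat C_m(1,3)\hat C_m(2,3)\}^{1/2}}=\pm\kappa_m+O_P(N^{-1/2}).$$

The sign is that of $\lambda v_1v_2v_3$, the same for both $m$. Moreover

$$\kappa_m=2\sinh\Big(\frac12\log\frac{\pi_2r_2^m}{\pi_1r_1^m}\Big),$$

so the sign only exchanges the labels. The values for $m=3,4$ determine $r_2/r_1$ and $\pi_2/\pi_1$ smoothly. Together with $\sum\pi_c=\sum\pi_cr_c=1$, this gives $\hat y_1\ge\hat y_2$ and $\hat\sigma_3^2$ with errors $O_P(N^{-1/2})$.

**Step III: the coefficient $\lambda$.** Form the $2\times2$ matrix with entries $\phi^\top A\phi'/(n^2p)$, for $\phi\in\{1_{V_1},\psi_1\}$ and $\phi'\in\{1_{V_2},\psi_2\}$. Its conditional mean is $U_1\,\mathrm{diag}(1,\lambda)\,U_2^\top$, where $U_l$ has rows $(\omega_0(\phi),\omega_1(\phi))$ and determinant $v_l+O_P(N^{-1/2})$. The noise in each entry is $O_P((Nd)^{-1/2})=O_P(|\lambda|N^{-1/2})$.

Let $\hat K$ be the determinant of this matrix divided by the square of its first entry. It does not involve $p$, and $\hat K=\lambda(v_1v_2+O_P(N^{-1/2}))$. Take $\hat\lambda=\hat C_3(1,2)/(\hat K\hat\sigma_3^2)$. ∎

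### 6.3 Proof of Theorem 4.2

By Lemmas 2.1 and 4.1, the true model is retained with probability tending to one. This proves the first claim.

In the branch $\hat Q>C_0$, all retained models have the true type once $N\mu^2/z^2\to\infty$. This settles the case $|\beta|\to\infty$. For bounded $\beta$ we have $\Lambda=N\beta^2a^4g^2\lesssim N\mu^2$ in each case of (5), so that branch succeeds there too.

In the other branch, Lemma 2.2 shows that every retained $\vartheta'$ has $D(\vartheta,\vartheta')\lesssim z=o(\sqrt{Nd}\,|M|g)$. Since $g\lesssim1$,

$$M'/M=1+o(g),\qquad|\zeta-\zeta'|=o(g).\tag{8}$$

It remains to show that (8) forces the types to agree.

*Case 1: $|\lambda|\asymp a$.* Here $g=\mu\lesssim a$. Both $\lambda'-\lambda$ and $b'-b$ are $o(\mu)$. Also $a'^2/a^2=(M'/M)(\lambda/\lambda')=1+o(\mu/a)$, so $a'-a=o(\mu)$. The roots $b/2\pm(a^2+b^2/4)^{1/2}$ move by $o(\mu)$, and the type is unchanged.

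*Case 2: $a=o(|\lambda|)$.* Now (8) gives $\lambda'/\lambda\to1$ and $a'/a\to1$. So $a'=o(|\lambda'|)$, and both types are given by the sign of $\lambda$.

*Case 3: $|\lambda|=o(a)$.* The true type is core-periphery. If $\vartheta'$ is not of that type, then $|\lambda'|\ge a'/L$. Since $M'/M\to1$,

$$a'\lesssim|M|^{1/3}=o(a),\qquad |\lambda'|\gtrsim|M|^{1/3}\gg|\lambda|.$$

Hence $|\zeta-\zeta'|\gtrsim a^2+\sqrt d\,|M|^{1/3}$. Also $|b|\le|b-b'|+C|M|^{1/3}\lesssim|\zeta-\zeta'|$. So $|\zeta-\zeta'|\gtrsim g$, which contradicts (8). ∎

### 6.4 Proof of Theorem 2.3

The first part follows from Lemmas 2.1 and 2.2. For the second, we hide the degree pattern of each model in the degree law of the other.

**Step I: the degree laws.** Let $\ell=4\log L$, and let $\varphi$ be the density proportional to $(1-(x-x_0)^2/\ell^2)_+^8$. Choose $x_0$ so that $\int e^{-x}\varphi(x)\,dx=1$. Let $\log\theta^0$ have density $e^{-x}\varphi(x)$. Then $\mathbb E\theta^0=1$, and $\theta^0$ is bounded above and below.

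Give each node independent variables $\theta^0$, $c\sim\boldsymbol\pi$ and $c'\sim\boldsymbol\pi'$, and put $w=\theta^0r_cr'_{c'}$. Consider the two edge probabilities

$$pw_iw_j(1+\lambda u_{c_i}u_{c_j})\qquad\text{and}\qquad pw_iw_j(1+\lambda'u'_{c_i'}u'_{c_j'}).$$

By (2), the first gives $\mathbb P_{\vartheta,F}$, where $F$ is the law of $\theta^0r'_{c'}$. The second gives $\mathbb P_{\vartheta',F'}$, where $F'$ is the law of $\theta^0r_c$. We reveal all the $w_i$, which can only increase the divergence.

**Step II: what $w$ says about the labels.** Weighting the law of a node by $w$ does not change conditional laws given $w$, and it changes $L^2$ norms by bounded factors. Under the weighted law, $\log\theta^0$, $c$ and $c'$ are independent with laws $\varphi$, $\tilde{\boldsymbol\pi}$ and $\tilde{\boldsymbol\pi}'$. The conditional density of $t=\log w$ given the labels is $\Gamma_t(y_c,y'_{c'})$, where

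$$\Gamma_t(y,y')=\varphi\big(t+\log(1-y)+\log(1-y')\big).$$

For a function $G$ of $y$, define

$$\mathcal DG=\int_0^1\frac{dG}{dy}\big(y_2+v(y_1-y_2)\big)\,dv,\qquad\mathcal EG=G(y_1)-y_1\mathcal DG.$$

Then $G(y_c)=\mathcal EG+y_c\mathcal DG$ for $c=1,2$, and both operators are symmetric in $(y_1,y_2)$. Define $\mathcal D'$ and $\mathcal E'$ likewise from $(y_1',y_2')$. Put

$$\Gamma_{00}=(\mathcal E\otimes\mathcal E')\Gamma_t,\qquad\Gamma_{10}=(\mathcal D\otimes\mathcal E')\Gamma_t,\qquad\Gamma_{01}=(\mathcal E\otimes\mathcal D')\Gamma_t.$$

The weighted density of $t$ is $\Gamma_{00}$. By Bayes' rule,

$$\mathbb E[u_c\mid w]=a\chi,\qquad\mathbb E[u'_{c'}\mid w]=a'\chi',\qquad\text{where }\chi=\Gamma_{10}/\Gamma_{00},\quad\chi'=\Gamma_{01}/\Gamma_{00}.$$

We claim that

$$\|\chi\|_2+\|\chi'\|_2\le C,\qquad\|\chi-\chi'\|_2\le C\big(|b-b'|+|a^2-a'^2|\big).\tag{9}$$

Fix $t$. Let $I$ be the convex hull of the four points $t+\log(1-y_c)+\log(1-y'_{c'})$. Its length is at most $\ell$, so $\sup_I\varphi$ is at most $C$ times the larger endpoint value. Hence $\sup_I\varphi\le C\Gamma_{00}$. Since $|\varphi^{(j)}|\le C\sqrt\varphi$ for $j\le4$, these derivatives are $O(\sqrt{\Gamma_{00}})$ on $I$.

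Replace $\varphi$ outside $I$ by its fourth-order Taylor polynomials at the endpoints. This leaves $\Gamma_{10}$ and $\Gamma_{01}$ unchanged. It extends the derivative bounds to all arguments arising from $y,y'\in[1-L,1-1/L]$.

With this function held fixed, regard $\Gamma_{10}$ as a function $\Xi(y_1,y_2;y_1',y_2')$. It is symmetric within each pair, and its derivatives up to order two are $O(\sqrt{\Gamma_{00}})$. Because $\Gamma_t$ is symmetric, $\Gamma_{01}=\Xi(y_1',y_2';y_1,y_2)$.

A symmetric function of $(y_1,y_2)$ with $C^2$ norm $K$ is $CK$-Lipschitz in $(b,a^2)$. Indeed it is even in $v=(y_1-y_2)/2$, so its $v$-derivative is $O(Kv)$, and $v^2=a^2+b^2/4$. Applying this to each pair gives

$$|\Gamma_{10}|+|\Gamma_{01}|\le C\sqrt{\Gamma_{00}},\qquad|\Gamma_{10}-\Gamma_{01}|\le C\sqrt{\Gamma_{00}}\,\big(|b-b'|+|a^2-a'^2|\big).$$

Square, divide by $\Gamma_{00}$ and integrate over the bounded range of $t$. This proves (9).

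**Step III: all trees.** Let $h_{-1}=0$, $h_0=1$ and $h_j=bh_{j-1}+a^2h_{j-2}$. Since $y^2=a^2+by$, we have $y^j=a^2h_{j-2}+h_{j-1}y$ for $j\ge1$. Also $\mathbb E[y_c\mid w]=a^2\chi$.

Let $T$ be a tree with $k$ edges. Its $k+1$ vertex degrees $n_i$ sum to $2k$, so

$$\mathbb E\Big[\prod_{ij\in T}\beta u_{c_i}u_{c_j}\,\Big|\,w\Big]=\sqrt d\,M\cdot\beta^{k-1}\prod_{i\in T}\big(h_{n_i-2}+h_{n_i-1}\chi(w_i)\big).\tag{10}$$

Both sides vanish if $a=0$. The same formula holds for the second model.

Let $\bar\beta=\max(|\beta|,|\beta'|)$. Each $h_j$ is bounded by $C^j$ and is $C^j$-Lipschitz in $(b,a^2)$. The $w_i$ are independent, so $L^2$ norms of products over vertices multiply. Telescoping the product and using (6) and (9), the two versions of (10) differ in $L^2$ by at most

$$C^k\,\bar\beta^{\max(k-2,0)}\,D(\vartheta,\vartheta')/\sqrt N.\tag{11}$$

Let $K=2\sup w\geq 2$. Apply Lemma A.1 with $x_i=(\theta_i^0,c_i,c_i')$ and

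$$p_{ij}=pw_iw_j,\qquad \xi_{ij}=\frac{A_{ij}-p_{ij}}{K(1-p_{ij})\sqrt d},\qquad f_{ij}=K\beta u_{c_i}u_{c_j},\qquad f'_{ij}=K\beta'u'_{c_i'}u'_{c_j'}.$$

For large $N$ we have $p_{ij}\le1/2$, so the hypotheses hold with $\epsilon=C\bar\beta$ when $\bar\beta$ is a small enough constant. By (11), we then have $\Delta\le CD/\sqrt N$. The lemma gives the stated bound. ∎

### 6.5 Necessity in Theorem 2.4

**Weak signal.** Suppose that $\beta\to0$ and that $\Lambda$ is bounded along a subsequence. We construct $\vartheta'$ of another type, in a fixed $\Theta_L$, with $\beta'\to0$ and $D(\vartheta,\vartheta')^2\lesssim\Lambda$. Theorem 2.3 then bounds the divergence. The two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$, so the type is not identifiable. Note that $\lambda\to0$.

*Case 1: $|\lambda|\asymp a$.* Let $y_c$ be the root with the sign of $\lambda$. Then $|\lambda-y_c|\lesssim\mu$, because if the other root is nearer then $\mu\ge|\lambda|\asymp a$. Move $y_c$ just across $\lambda$, keeping $\lambda$ and $a^2=-y_1y_2$ fixed. The type changes, $M'=M$, and $|\zeta-\zeta'|=|b-b'|\lesssim\mu$.

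*Case 2: $a=o(|\lambda|)$.* If $a>0$, take

$$\lambda'=\tfrac14\operatorname{sign}(\lambda)|M|^{1/3},\qquad a'=2|M|^{1/3},\qquad b'=b.$$

Since $b=o(a')$, this model is of core-periphery type. It has $M'=M$. Since $|M|^{1/3}\le|\lambda|$, we get $|\zeta-\zeta'|\lesssim|\beta|$. If $a=0$, take $\lambda'=b'=0$ and $a'=1/N$, which gives $D=0$.

*Case 3: $|\lambda|=o(a)$.* If $M=0$ or $g$ is bounded below along a further subsequence, take equal communities with $a'=0$ and $\lambda'=1/N$. This model is assortative, and $D^2=NdM^2\lesssim\Lambda$. Otherwise $M\neq0$ and $g\to0$. Take

$$\lambda'=4\operatorname{sign}(\lambda)|M|^{1/3},\qquad a'=\tfrac12|M|^{1/3},\qquad b'=0.$$

This model is assortative or disassortative. It has $M'=M$, $|\beta'|\le4g$ and $|\zeta-\zeta'|\lesssim g$.

**Strong signal.** Suppose that $|\beta|\to\infty$ and that $N\mu^2$ is bounded along a subsequence. Keep $\lambda$, $\tilde{\boldsymbol\pi}$ and $u$ fixed, and replace $y=au$ by $y'=a'u$, where $a'$ may have either sign. Let $y_c$ be the root nearest to $\lambda$. Since $\lambda\ne0$, the type changes as $a'$ crosses $\lambda/u_c$. So some $a'$ with $|a'-a|\lesssim\mu$ gives another type.

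Use the law of $\theta^0$ as the degree law in both models. By (2), the network has the same conditional law given the pairs $(w_i,c_i)$. The density of $(\log w,c)$ is $e^{-t}\tilde\pi_c\,\varphi(t+\log(1-au_c))$. Its square root has bounded support and is Lipschitz in $a$. The Hellinger affinity of the two network laws is therefore at least $(1-C\mu^2)^N$, which is bounded away from zero. No test is consistent. ∎

## Appendix A. A note on the divergence between two latent models

Bounding a divergence by revealing a graph in stages is a known device. Brennan, Bresler and Nagaraj (2020) and Liu et al. (2022) use it against an Erdős–Rényi null. Here both models have latent variables, so we track the difference of the two posteriors.

Let $x_1,\dots,x_N$ be i.i.d., let $w_i$ be a function of $x_i$, and write $w=(w_1,\dots,w_N)$. For each pair $e$, let $\mathbb E_0$ refer to $A_e\sim\mathrm{Bernoulli}(p_e)$, where $p_e$ depends only on $w$. Let $\xi_e$ be a function of $(A_e,w)$ with

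$$|\xi_e|\le1,\qquad\mathbb E_0\xi_e=0,\qquad\mathbb E_0\xi_e^2\le1/N.$$

Given the $x_i$, let the $A_e$ be independent, with densities $1+\xi_ef_e$ under $\mathbb P$ and $1+\xi_ef_e'$ under $\mathbb P'$, relative to $\mathrm{Bernoulli}(p_e)$. Here $f_{ij}$ and $f'_{ij}$ are functions of $(x_i,x_j)$. For a set $T$ of pairs, write $f_T=\prod_{e\in T}f_e$.

**Lemma A.1.** *Suppose that $|f_e|,|f_e'|\le\epsilon\le1/32$. Let*

$$\Delta=\sup_T\,8^{|T|}\,\big\|\mathbb E[f_T\mid w]-\mathbb E[f_T'\mid w]\big\|_2,$$

*where $T$ ranges over trees with $|T|\ge1$ edges. Then the laws of $(w,A)$ satisfy $\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le N\Delta^2+144\epsilon^2$.*

*Proof.* For disjoint sets of pairs $T$ and $S$, let

$$m(T,S)=\mathbb E[f_T\mid w,A_S],\qquad m'(T,S)=\mathbb E'[f'_T\mid w,A_S],\qquad\delta=m-m'.$$

Let $U(T,S)=64^{|T|}\,\mathbb E\,\delta(T,S)^2$, with the expectation taken under $\mathbb P$.

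**Step I: revealing one pair.** Let $|T|=k$ and $S=S_0\cup\{e\}$ with $e\notin S_0$. In this step an omitted second argument means $S_0$. By Bayes' rule,

$$m(T,S)=m(T)+\frac{\xi_e\,v}{1+\xi_em(e)},\qquad v=m(T\cup e)-m(T)m(e).$$

The same holds with primes. As $v'$ is a covariance, $|v'|\le\epsilon^{k+1}$. Subtracting gives $\delta(T,S)=\delta(T)+\eta$, where

$$\eta=\frac{\xi_e}{1+\xi_em(e)}\Big(v-v'-\frac{v'\xi_e\,\delta(e)}{1+\xi_em'(e)}\Big),\qquad v-v'=\delta(T\cup e)-m(e)\delta(T)-m'(T)\delta(e).$$

Under $\mathbb P$, the conditional density of $A_e$ given $(w,A_{S_0})$ is $1+\xi_em(e)$. Therefore

$$\big|\mathbb E[\eta\mid w,A_{S_0}]\big|\le\frac{2\epsilon^{k+1}}N|\delta(e)|,\qquad 
\mathbb E[\eta^2\mid w,A_{S_0}]\le\frac2N\Big(|\delta(T\cup e)|+\epsilon|\delta(T)|+2\epsilon^k|\delta(e)|\Big)^2 .$$

Expanding the square of $\delta(T)+\eta$ yields

$$U(T,S)\le U(T,S_0)+\frac1N\Big(\frac3{32}U(T\cup e,S_0)+8\epsilon^2U(T,S_0)+26\epsilon^2U(e,S_0)\Big).\tag{12}$$

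Using instead the trivial bound $|\delta(T')|\le2\epsilon^{|T'|}$ for every set $T'$ yields

$$U(T,S)\le U(T,S_0)+\frac{144\epsilon^2}N\,4^{-k}.\tag{13}$$

**Step II: induction.** Let $T$ be a tree with $k\ge1$ edges. Let $n_1$ and $n_2$ count the pairs in $S$ with exactly one and exactly two endpoints in $T$. Note that $n_2\le4^k$. Put $B=\Delta^2+144\epsilon^2/N$ and $\Phi(T,S)=(1+\frac1{2N})^{n_1}$. We show, by induction on $|S|$ and for all such $T$ at once, that

$$U(T,S)\le B\big(\Phi(T,S)+n_24^{-k}\big).\tag{14}$$

If $n_1=n_2=0$, then given $w$ the latent variables of $T$ are independent of $A_S$. So $U(T,S)\le\Delta^2\le B$.

If $n_2>0$, remove a pair with both endpoints in $T$ and apply (13).

Otherwise remove a pair $e$ with exactly one endpoint in $T$, so that $T\cup e$ is a tree. Write $\Phi_0=\Phi(T,S_0)\ge1$. Each node lies in fewer than $N$ pairs, so $\Phi(T\cup e,S_0)\le2\Phi_0$ and $\Phi(e,S_0)\le3$. The induction hypothesis gives

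$$U(T,S_0)\le B\Phi_0,\qquad U(T\cup e,S_0)\le3B\Phi_0,\qquad U(e,S_0)\le3B\Phi_0.$$

By (12),

$$U(T,S)\le B\Phi_0\Big(1+\frac{9/32+86\epsilon^2}{N}\Big)\le B\Phi_0\Big(1+\frac1{2N}\Big)=B\,\Phi(T,S).$$

This proves (14).

**Step III: the chain rule.** Order the pairs, and let $S_e$ be the set of those before $e$. The law of $w$ is the same in both models. Bounding each conditional divergence by the $\chi^2$ divergence, and using (14) with $T=\{e\}$,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\sum_e\frac2N\,\mathbb E\,\delta(e,S_e)^2\le\binom N2\frac2N\cdot\frac{3B}{64}\le NB.\qquad∎$$
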